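\documentclass[conference]{IEEEtran}

\title{Smooth R\'enyi Entropy of Stationary Quantum Sources at Two Block Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[english]{babel}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ball}{\mathcal{B}^\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\maketitle

\begin{abstract}
The smooth R\'enyi entropies of an ergodic quantum source agree with those of a classical source up to $o(n)$ at block length $n$. We show that no prescribed sublinear error bound can replace $o(n)$. This follows from an exact description of how the spectra of a shorter and a longer block of a stationary source with finite-dimensional sites can be related. Two laws $\mu,\nu$ arise as limits of the information densities of such blocks, on a common diverging scale, if and only if there are $X_1,X_2\sim\mu$ and $Y_1,Y_2\sim\nu$ with $|Y_1-Y_2|\le X_1+X_2\le Y_1+Y_2$. A single mixing qubit source exhibits all these pairs, at scales above any given sublinear function. We also find the best constant $\kappa$ in the max-entropy bound $S_0^\epsilon(\rho^{(n)})\le\kappa S_0^{\epsilon'}(\rho^{(N)})+O(\log N)$ for $n\le N$, apart from two boundary cases. It is $1$ for $\epsilon>\epsilon'+\frac12$ and $2$ for $2\epsilon'<\epsilon<\epsilon'+\frac12$, and no constant works for $\epsilon<2\epsilon'$.
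\end{abstract}

\section{Introduction}
Smooth R\'enyi entropy \cite{RW04,RK05} measures how far a block of source output can be compressed (order $\alpha<1$) and how much randomness can be extracted from it (order $\alpha>1$). Schoenmakers, Tjoelker, Tuyls and Verbitskiy \cite{STTV07} proved that its rate, for a stationary ergodic quantum source, is the von Neumann entropy rate. They did so by treating the eigenvalues of the $n$-site density matrices as the block probabilities of a classical source. Their argument needs only the equipartition property of these eigenvalues, and their theorem is not in question. It does suggest a stronger statement: that each ergodic quantum source has a classical counterpart with the same smooth entropies, up to an error such as $O(\log n)$ or $O(n^{0.99})$.

In this paper we show that the reduction cannot be improved in this way. For each sublinear function $g$ we construct a mixing qubit source whose smooth entropies are not within $O(g(n))$ of those of any classical source. This holds for every order $\alpha\ne1$ and every $\epsilon\in(0,1)$. The reason is that classical smooth entropy increases with the block length, and quantum smooth entropy need not.

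A small example shows the effect. Divide a chain of qubits into cells of length $n$. In every second cell, entangle the first $T$ sites with the last $T$ sites, where $\log n\ll T\ll n$, and shift the whole picture at random. Almost every window of length $n$ cuts $T$ entangled pairs. A window of length $2n$ almost always cuts either $0$ or $2T$ pairs, with equal chances. So for $\epsilon<1/2$ the smooth min-entropy falls from about $T$ to $o(T)$ when the block is doubled.

Our main result, Theorem~\ref{thm:main}, determines everything of this kind that can happen at two block lengths, to leading order. The information density of a block is $-\log\lambda$, where an eigenvalue $\lambda$ is drawn with probability $\lambda$. For stationary sources with finite-dimensional sites, the only restriction on the two rescaled limit laws is that two samples from each can be coupled so as to satisfy a triangle inequality. One mixing source realizes every pair of laws that passes this test. From this we obtain the sharp substitute for monotonicity stated in the abstract, and its version for all orders other than $1$ (Theorem~\ref{thm:constants}).

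Two such restrictions were known. The von Neumann entropy $S(\rho^{(n)})$ is nondecreasing in $n$, by weak monotonicity \cite{LR73}. The rank inequality of Cadney, Huber, Linden and Winter \cite{CHLW14} gives $S_0(\rho^{(n)})\le2S_0(\rho^{(N)})$ for $n\le N$, without smoothing. For orders other than $0$ and $1$, Linden, Mosonyi and Winter \cite{LMW13} showed that the R\'enyi entropies of the marginals of a general state obey no linear inequality except nonnegativity. Our triangle inequality combines weak monotonicity with the Araki--Lieb inequality \cite{AL70}, and makes both hold sample by sample in one coupling. Its proof uses a special case of the operator weak monotonicity of Lin, Kim and Hsieh \cite{LKH23}. The idea of deriving entropy inequalities from small overlaps of projectors appears in the work of Christandl, \c{S}ahino\u{g}lu and Walter \cite{CSW18}.

On the side of examples, Farkas and Zimbor\'as \cite{FZ05} showed that the von Neumann block entropy of a translation-invariant pure state can exceed any sublinear function. That quantity is monotone, so it does not exhibit the effect studied here. Arrangements of entangled pairs are a familiar source of examples \cite{SWVC08,VRL10}, and building a process from towers at increasing scales is a standard method in ergodic theory \cite{Shi96}. We use both.

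\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces and alphabets are finite, and logarithms are to base $2$. We use the smoothing of \cite{STTV07}, with
\[
\ball(\rho)=\{\sigma:\ 0\le\sigma\le\rho,\ \tr\sigma\ge1-\epsilon\}.
\]

\begin{definition}[Smooth R\'enyi entropy]
Let $S_\alpha(\sigma)=\frac1{1-\alpha}\log\tr\sigma^\alpha$, with the usual limits at $\alpha=0,\infty$. For $0<\epsilon<1$, the smooth entropy $S_\alpha^\epsilon(\rho)$ is the infimum of $S_\alpha$ over $\ball(\rho)$ if $\alpha<1$, and the supremum if $\alpha>1$. For a probability distribution $\PP$, the quantity $H_\alpha^\epsilon(\PP)$ is defined in the same way, using $0\le\QQ\le\PP$ of total mass at least $1-\epsilon$.
\end{definition}

By \cite[Lemma~3]{STTV07}, $S_\alpha^\epsilon(\rho)=H_\alpha^\epsilon(\lambda)$, where $\lambda$ lists the eigenvalues of $\rho$.

\begin{definition}[Information density]
The information law of a density matrix $\rho$ with nonzero eigenvalues $\lambda_i$ is $\mu[\rho]=\sum_i\lambda_i\delta_{-\log\lambda_i}$. A random variable $K$ with this law is an information density of $\rho$. Its upper quantiles are
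\[
q_\rho(u)=\min\{x\ge0:\Pr(K>x)\le u\},\qquad 0<u<1.
\]
\end{definition}

The two marginals of a bipartite pure state have the same information law.

\begin{definition}[Sources]
A stationary quantum source is a state $\rho$ on a chain of $d$-dimensional sites indexed by $\ZZ$ that is invariant under the shift $\tau$. We write $\rho^{(n)}$ for its density matrix on $[0,n)$ and $K_n$ for an information density of $\rho^{(n)}$. The source is mixing if $\rho(a\,\tau^t b)\to\rho(a)\rho(b)$ as $t\to\infty$, for all local observables $a,b$.
\end{definition}

Mixing sources are ergodic. We call $g:\mathbb{N}\to[1,\infty)$ {\em sublinear} if it is nondecreasing and $g(n)/n\to0$. Every $o(n)$ function is dominated by a sublinear one.

We need three known results.

\begin{theorem}[Quantum AEP, \cite{BKSS04}]\label{thm:aep}
For a stationary ergodic quantum source with entropy rate $s$, we have $K_n/n\to s$ in probability.
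\end{theorem}

\begin{theorem}[\cite{Orn72}; Rokhlin's lemma, see \cite{Shi96}]\label{thm:base}
There is an invertible, measure-preserving, mixing map $\theta$ of a nonatomic standard probability space $\Omega$ that has zero entropy. For every $L\ge1$ and $\eta>0$ there is a set $B\subset\Omega$ such that $B,\theta B,\ldots,\theta^{L-1}B$ are disjoint and cover measure at least $1-\eta$.
\end{theorem}

Zero entropy means that for every measurable $f$ with finitely many values, the Shannon entropy of $(f(\theta^z\omega))_{0\le z<w}$ is $o(w)$.

\begin{theorem}[\cite{Str65}; max-flow min-cut]\label{thm:strassen}
Let $\pi,\pi'$ be distributions on finite sets and let $\cF$ be a set of pairs. The least probability of $\cF$ under a coupling of $\pi$ and $\pi'$ is
\[
\max\{\pi(I)+\pi'(I')-1:\ I\times I'\subset\cF\}.
\]
\end{theorem}

Smooth entropies are essentially quantiles of the information law (compare \cite{DR09}). Define the {\em level} of $(\alpha,\epsilon)$ to be $\epsilon$ if $\alpha<1$, and $1-\epsilon$ if $\alpha>1$.

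\begin{lemma}\label{lem:quantile}
Let $(\alpha,\epsilon)$ have level $u$, and let $0<\delta<\min\{u,1-u\}$. There is a constant $c=c(\alpha,\delta)$ such that, for every $\rho$,
\[
q_\rho(u+\delta)-c\le S_\alpha^\epsilon(\rho)\le q_\rho(u-\delta)+c.
\]
\end{lemma}
\proof We work with the eigenvalues $\lambda$, and use that $\Pr(K\ge q_\rho(v))\ge v$ for all $v$.

Let $\alpha<1$. The restriction of $\lambda$ to $\{K\le q_\rho(u)\}$ lies in the ball and has entropy at most $q_\rho(u)$. Conversely, put $x=q_\rho(u+\delta)$. Any $\QQ$ in the ball has mass at least $\delta$ on $\{K\ge x\}$, where its entries are at most $2^{-x}$. So $\sum\QQ^\alpha\ge\delta2^{(1-\alpha)x}$.

Let $\alpha>1$. The restriction of $\lambda$ to $\{K\ge q_\rho(u)\}$ lies in the ball and has entropy at least $q_\rho(u)$. Conversely, put $x=q_\rho(u-\delta)$. Any $\QQ$ in the ball has mass at least $\delta$ on $\{K\le x\}$, a set of at most $2^x$ points. So $\sum\QQ^\alpha\ge\delta^\alpha2^{(1-\alpha)x}$ for finite $\alpha$, and $\max\QQ\ge\delta2^{-x}$.
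\endproof

With Theorem~\ref{thm:aep}, this gives $S_\alpha^\epsilon(\rho^{(n)})=ns+o(n)$ for ergodic sources, as in \cite{STTV07}. An i.i.d.\ classical source of entropy $s$ therefore has the same smooth entropies up to $o(n)$.

\section{Main Result}
We compare the information laws of two blocks on a common scale.

\begin{definition}[Limit pair]
Let $\mu,\nu$ be probability measures on $[0,\infty)$. Take a sequence of stationary sources, whose site dimensions may vary, together with lengths $n_k\le N_k$ and scales $T_k\to\infty$. If, for the $k$-th source, the laws of $K_{n_k}/T_k$ and $K_{N_k}/T_k$ converge weakly to $\mu$ and $\nu$, we call $(\mu,\nu)$ a limit pair.
\end{definition}

\begin{definition}[Triangular pair]
The pair $(\mu,\nu)$ is triangular if there are jointly distributed $X_1,X_2\sim\mu$ and $Y_1,Y_2\sim\nu$ with
\begin{equation}\label{eq:triangle}
|Y_1-Y_2|\le X_1+X_2\le Y_1+Y_2
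\end{equation}
almost surely.
\end{definition}

We will prove that the two notions coincide. We measure the violation of (\ref{eq:triangle}) at a point $(x_1,x_2,y_1,y_2)$ by
\[
\Delta=\max\{|y_1-y_2|-x_1-x_2,\ x_1+x_2-y_1-y_2\},
\]
and write $\cC$ for the cone of points in $[0,\infty)^4$ with $\Delta\le0$.

\subsection{Classical Case}
For a classical source, $\PP(z^N)\le\PP(z^n)$ whenever $z^n$ is a prefix of $z^N$. So in any classical limit pair, $\nu$ stochastically dominates $\mu$. The smooth entropies are monotone too, with no error term (this is well known).

\begin{lemma}\label{lem:classical}
For any classical source $\PP$ and $n\le N$, we have $H_\alpha^\epsilon(\PP^n)\le H_\alpha^\epsilon(\PP^N)$.
\end{lemma}
\proof For $\alpha<1$, the marginal of any $\QQ\in\ball(\PP^N)$ lies in $\ball(\PP^n)$, and merging outcomes does not increase $H_\alpha$. For $\alpha>1$, any $\QQ\in\ball(\PP^n)$ extends to $\QQ(z^n)\PP(z^N|z^n)\in\ball(\PP^N)$, and splitting outcomes does not decrease $H_\alpha$.
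\endproof

\subsection{Quantum Case: The Coupling}
The first lemma says that mixing a few states hardly changes the information density. The coupling in its proof is of the kind used by Nussbaum and Szko{\l}a \cite{NS09}.

\begin{lemma}\label{lem:mixture}
Let $\rho=\sum_zp_z\rho_z$ be a mixture of at most $M$ states. There are random variables $Z\sim p$, $K\sim\mu[\rho]$ and $K'$, where $K'$ has law $\mu[\rho_z]$ given $Z=z$, such that
\begin{align*}
\Pr(|K-K'|>t)&\le2M2^{-t}\quad\text{for all }t>0,\\
\EE|K-K'|&\le H(Z)+1.
\end{align*}
\end{lemma}
\proof Let $(\lambda_j,e_j)$ and $(\lambda_{z,i},f_{z,i})$ be the nonzero eigenvalues and the eigenvectors of $\rho$ and $\rho_z$. Draw $(z,i,j)$ with probability $p_z\lambda_{z,i}|\langle e_j|f_{z,i}\rangle|^2$. Put $K=-\log\lambda_j$ and $K'=-\log\lambda_{z,i}$. These have the stated laws, and
\begin{align*}
\EE[2^{K'-K}|Z=z]&=\sum_i\langle f_{z,i}|\rho|f_{z,i}\rangle\le1,\\
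\EE[2^{K-K'}|Z=z]&=\sum_i\lambda_{z,i}^2\langle f_{z,i}|\rho^{-1}|f_{z,i}\rangle\le1/p_z.
\end{align*}
The last step uses $p_z\lambda_{z,i}|f_{z,i}\rangle\langle f_{z,i}|\le\rho$, with the inverse taken on the support. Hence $\EE[2^{|K-K'|}|Z=z]\le2/p_z$. The two claims follow from the inequalities of Markov and Jensen.
\endproof

The next lemma is essentially the projector case of \cite[Lemma~1]{LKH23}. We include a direct proof.

\begin{lemma}\label{lem:projectors}
If $P$ is a projector on $AB$ and $Q$ is a projector on $BC$, then $\|PQ\|^2\le\|\tr_BP\|\,\|\tr_BQ\|$ on $ABC$.
\end{lemma}
\proof Fix a basis of $B$. Write $P_{ij}$ and $Q_{ij}$ for the blocks, which act on $A$ and on $C$ and hence commute. For unit vectors $\xi,\eta$ with components $\xi_i,\eta_l$ in $AC$,
\[
\langle\xi|PQ|\eta\rangle=\sum_{i,j,l}\langle Q_{jl}^\dagger\xi_i|P_{ij}\eta_l\rangle.
\]
Apply the Cauchy--Schwarz inequality, using $\sum_{j,l}Q_{jl}Q_{jl}^\dagger=\tr_BQ$ and $\sum_{i,j}P_{ij}^\dagger P_{ij}=\tr_BP$.
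\endproof

We now construct the coupling for an arbitrary tripartite state. The marginals on $AB$ and $BC$ need not commute, so we cannot simply measure all four information densities. We measure those of $A$ and $C$, and use Theorem~\ref{thm:strassen} to couple the other two.

\begin{lemma}\label{lem:coupling}
Let $\rho$ be a state on $ABC$, let $R\ge1$ be an integer, and let $t>0$. There are jointly distributed information densities $X_1,X_2,Y_1,Y_2$ of $\rho_A,\rho_C,\rho_{AB},\rho_{BC}$ such that
\[
\Pr\big(\text{all four are}<R\text{ and }\Delta>6t+2\big)\le40R^42^{-t}.
\]
\end{lemma}
\proof Since $\Delta<2R$ on $[0,R)^4$, we may assume $2t<R$. Let $\psi$ be a purification of $\rho$ on $ABCD$.

{\em Step 1: sectors.} For $0\le a<R$, let $E_a$ be the spectral projector of $\rho_A$ for the interval $(2^{-a-1},2^{-a}]$, and let $E_R$ be the remainder. Define $F_c$ from $\rho_C$ in the same way. Put
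\[
p_{ac}=\|E_aF_c\psi\|^2,\qquad\phi^{ac}=E_aF_c\psi/\sqrt{p_{ac}},
\]
omitting sectors $(a,c)$ of weight zero. Let $(X_1,X_2)$ be the outcome of measuring $-\log\rho_A$ and $-\log\rho_C$. It determines a sector, which has law $p_{ac}$.

We claim that $\mu[\rho_{AB}]$ and $\sum p_{ac}\,\mu[\phi^{ac}_{AB}]$ can be coupled so that the samples differ by more than $2t$ with probability at most $8R2^{-t}$. Let $\phi^c$ be $F_c\psi$, normalized. Then $\rho_{AB}$ is a mixture of the at most $2R$ states $\phi^c_{AB}$. Next, $\mu[\phi^c_{AB}]=\mu[\phi^c_{CD}]$, and $\phi^c_{CD}$ is a mixture of the at most $2R$ states $\phi^{ac}_{CD}$. Finally, $\mu[\phi^{ac}_{CD}]=\mu[\phi^{ac}_{AB}]$. Two applications of Lemma~\ref{lem:mixture} prove the claim. The same holds for $BC$, with the roles of $A$ and $C$ exchanged.

{\em Step 2: overlaps within a sector.} Fix $a,c<R$, and write $\phi=\phi^{ac}$ and $p=p_{ac}$. Then
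\[
\phi_A\le2^{-a}E_a/p,\qquad\phi_C\le2^{-c}F_c/p,
\]
and $E_a,F_c$ have ranks at most $2^{a+1},2^{c+1}$. For integers $0\le y<2R$, let $P_y$ and $Q_y$ be the spectral projectors of $\phi_{AB}$ and $\phi_{BC}$ for $(2^{-y-1},2^{-y}]$. We show that
\begin{equation}\label{eq:overlap}
|\langle P_y\phi|Q_{y'}\phi\rangle|\le\frac3p\,2^{-\Delta(a,c,y,y')/2}.
\end{equation}

From $P_y\le2^{y+1}\phi_{AB}$ we get $\|\tr_BP_y\|\le2^{y+1-a}/p$, and likewise $\|\tr_BQ_{y'}\|\le2^{y'+1-c}/p$. By Lemma~\ref{lem:projectors}, the overlap is at most
\[
\frac2p\,2^{-(a+c-y-y')/2}.
\]

For a second bound, note that $P_y\phi$ is a sum of at most $2^{y+1}$ products $\xi_{AB}\otimes\eta_{CD}$, with $\xi$ in the range of $E_a$ and $\eta$ in the range of $F_c$. Each product has Schmidt rank at most $2^{a+1}2^{c+1}$ across $BC|AD$. So $P_y\phi$ has Schmidt rank at most $2^{y+a+c+3}$ across this cut, and its Schmidt coefficients sum to at most the square root of this number. The Schmidt coefficients of $Q_{y'}\phi$ across the same cut are at most $2^{-y'/2}$. By the duality of trace norm and operator norm, the overlap is at most
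\[
2^{3/2}\,2^{-(y'-y-a-c)/2}.
\]
By symmetry, this also holds with $y$ and $y'$ exchanged. The three bounds give (\ref{eq:overlap}).

{\em Step 3: coupling within a sector.} Round the samples of $\mu[\phi_{AB}]$ and $\mu[\phi_{BC}]$ down to integers, and merge all values $\ge2R$ into one symbol. Call the resulting laws $\pi,\pi'$. Let $\cF$ consist of the pairs of integers $y,y'<2R$ with $\Delta(a,c,y,y')>2t$.

Suppose that $I\times I'\subset\cF$ and $\sigma=\pi(I)+\pi'(I')>1$. Then $I$ and $I'$ are nonempty, so neither contains the merged symbol. Put $\xi=\sum_{y\in I}P_y\phi$ and $\eta=\sum_{y'\in I'}Q_{y'}\phi$. We have
\[
\sigma=\langle\phi|\xi+\eta\rangle=\|\xi\|^2+\|\eta\|^2,
\]
and hence $\sigma^2\le\|\xi+\eta\|^2\le\sigma+2|\langle\xi|\eta\rangle|$. Summing (\ref{eq:overlap}) over at most $4R^2$ pairs gives
\[
\sigma-1\le2|\langle\xi|\eta\rangle|\le24R^22^{-t}/p.
\]
By Theorem~\ref{thm:strassen}, some coupling of $\pi$ and $\pi'$ gives $\cF$ at most this probability. Extend it to a coupling of $\mu[\phi_{AB}]$ and $\mu[\phi_{BC}]$. In sectors with $a=R$ or $c=R$, choose any coupling.

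{\em Step 4: assembly.} Given $(X_1,X_2)$, draw $(Y_1',Y_2')$ from the coupling of its sector. Then draw $Y_i$ given $Y_i'$, using the couplings of Step~1. The probability that $a,c<R$ and the rounded pair lies in $\cF$ is at most $24R^42^{-t}$, since the factor $1/p$ cancels the weight of the sector. The probability that some $|Y_i-Y_i'|>2t$ is at most $16R2^{-t}$.

Outside these two events, suppose that $X_1,X_2,Y_1,Y_2<R$. Then $Y_1',Y_2'<2R$, so $\Delta\le2t$ at the rounded values of $(X_1,X_2,Y_1',Y_2')$. Undoing the rounding adds at most $2$ to $\Delta$, and replacing $Y_i'$ by $Y_i$ adds at most $4t$.
\endproof

For a stationary source and $n\le N$, we apply Lemma~\ref{lem:coupling} to
\begin{equation}\label{eq:regions}
A=[0,n),\quad B=[n,N),\quad C=[N,N+n).
\end{equation}
Then $X_1,X_2$ have the law of $K_n$, and $Y_1,Y_2$ have the law of $K_N$.

\subsection{Quantum Case: The Source}
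A {\em matching} is a set of disjoint pairs of sites. The length of a pair is the distance between its two sites. The {\em cut} of a window is the number of pairs with exactly one site in it. To a matching we associate the pure state that is $(|00\rangle+|11\rangle)/\sqrt2$ on each pair and $|0\rangle$ on every other site. The information density of a window in this state is constant and equal to the cut.

Let $\Lambda$ be a finite list of rational points of $\cC$. Choose a point $(x_1,x_2,y_1,y_2)$ of the list and an index $i\in\{1,2\}$, uniformly and independently. We write $\mu_\Lambda$ and $\nu_\Lambda$ for the laws of $x_i$ and $y_i$. We first realize these laws by the cuts of a sparse finite matching.

\begin{lemma}\label{lem:pattern}
Let $\Lambda$ have $J$ points, let $k\ge1$, and let $0<\delta\le1/2$. There are integers $r,m\ge2$ such that the following holds for infinitely many integers $T$. Put $n=rT$, $N=mn$ and $L=2mJN$. There are a matching of $[0,L)$, functions $x,y$ on $[0,L)$, and a set of good positions, such that:
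\begin{enumerate}
\item All pairs have length at most $N$, and at most $\delta L$ sites are matched.
\item For a uniform position $p$, we have $x(p)\sim\mu_\Lambda$ and $y(p)\sim\nu_\Lambda$, and $p$ is good with probability at least $1-\delta-3/k$.
\item If $p$ is good, then $[p-N,p+2N)\subset[0,L)$, the cut of $[p,p+n)$ is within $T/k$ of $Tx(p)$, and the cut of $[p,p+N)$ is $Ty(p)$.
\end{enumerate}
\end{lemma}
\proof Let the integer $b\ge1$ bound all coordinates in $\Lambda$. Choose an even $m\ge kb$ and an integer $r\ge4b/\delta$. For each point of $\Lambda$ put
\[
e=\frac{y_1+y_2-x_1-x_2}2,\qquad c_{ij}=\frac{x_i(y_j-e)}{x_1+x_2},
\]
with $c_{ij}=0$ if $x_1+x_2=0$. Condition (\ref{eq:triangle}) says exactly that $0\le e\le\min\{y_1,y_2\}$. So $0\le c_{ij}\le b$, and
\begin{equation}\label{eq:sums}
c_{i1}+c_{i2}=x_i,\qquad c_{1j}+c_{2j}=y_j-e.
\end{equation}
Take any $T$ for which all $Tc_{ij}$ and $Te/m$ are integers.

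The {\em block} of this point consists of $2m$ cells of length $n$, numbered $h=0,\ldots,2m-1$. Put $i(h)=1$ for $h<m$ and $i(h)=2$ otherwise. Put $j(h)=1$ for even $h$ and $j(h)=2$ for odd $h$. Let $c(h)=Tc_{i(h)j(h)}$. The block carries two kinds of pairs:
\begin{itemize}
\item {\em Short pairs.} In cell $h$, match the first $c(h)$ sites with the last $c(h)$ sites.
\item {\em Long pairs.} For $h<m$, match the sites of cell $h$ at offsets in $[bT,bT+Te/m)$ with the sites at the same offsets in cell $h+m$. These pairs have length $N$.
\end{itemize}
A {\em run} is $m$ consecutive copies of a block. The matching of $[0,L)$ consists of one run for each point of $\Lambda$. For $p$ in a cell numbered $h$, let $x(p)=x_{i(h)}$ and $y(p)=y_{j(h)}$, taken from the point of its run.

Call an offset {\em central} if it lies in $[2bT,n-2bT)$. No site at a central offset is matched, and the other offsets make up a fraction $4b/r\le\delta$. This proves the first claim. Call $p$ good if its offset is central, $h+1$ is not a multiple of $m$, and $p$ lies in neither the first nor the last block of its run. The second claim follows, as does the inclusion in the third.

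Let $p$ be good, and read cell numbers modulo $2m$. The window $[p,p+n)$ cuts the short pairs of cells $h$ and $h+1$, and $Te/m$ long pairs. These two cells have the same $i$ and different $j$. By (\ref{eq:sums}) the cut is $Tx(p)+Te/m$, and $e/m\le1/k$.

The window $[p,p+N)$ cuts the short pairs of cells $h$ and $h+m$. It contains $Te$ sites of long pairs, and never both sites of one. Cells $h$ and $h+m$ have the same $j$ and different $i$. By (\ref{eq:sums}) the cut is $T(y(p)-e)+Te=Ty(p)$.
\endproof

Next we place infinitely many such matchings in one source. We measure the distance between laws by the L\'evy--Prokhorov metric, which metrizes weak convergence.

\begin{lemma}\label{lem:source}
Let $g$ be sublinear and let $\Lambda_1,\Lambda_2,\ldots$ be lists as above. There are a mixing stationary qubit source and integers with $kg(N_k)\le T_k\le n_k<N_k$ such that the distances from the law of $K_{n_k}/T_k$ to $\mu_{\Lambda_k}$, and from the law of $K_{N_k}/T_k$ to $\nu_{\Lambda_k}$, tend to $0$.
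\end{lemma}
\proof Let $(\Omega,\theta)$ be as in Theorem~\ref{thm:base}.

{\em Layers.} We construct matchings $\cM_k(\omega)$ of $\ZZ$, together with finite-valued functions $\ell_k$ on $\Omega$, by induction on $k$. Set $N_0=1$. At step $k$, apply Lemma~\ref{lem:pattern} to $\Lambda_k$ with $\delta_k=2^{-k}/N_{k-1}$. This fixes the ratios of $n_k,N_k,L_k$ to $T_k$. Let
\[
W_k(\omega)=\big(\ell_j(\theta^z\omega):\ j<k,\ -N_k\le z<2N_k\big).
\]
Since $g$ is sublinear and $\theta$ has zero entropy, we can take $T_k$ so large that
\begin{equation}\label{eq:choice}
\max\{g(N_k),\,N_{k-1},\,H(W_k)+\log(L_k+1)\}\le T_k/k.
\end{equation}
Choose a tower of height $L_k$, with base $B_k$, that covers measure at least $1-2^{-k}$. Put $\ell_k(\omega)=p$ on $\theta^pB_k$ for $0\le p<L_k$, and $\ell_k(\omega)=*$ off the tower. For each $z$ with $\theta^z\omega\in B_k$, place a copy of the matching of Lemma~\ref{lem:pattern} on $[z,z+L_k)$. These intervals are disjoint, and the copies form $\cM_k(\omega)$. The partner of a site $z$ in $\cM_k(\omega)$, if there is one, is determined by $\ell_k(\theta^z\omega)$. A given site is matched in $\cM_k$ with probability at most $\delta_k$.

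{\em The source.} Keep a pair of $\cM_k(\omega)$ if neither of its sites is matched in any $\cM_j(\omega)$ with $j>k$. The pairs kept form a matching $\cM(\omega)$. Let $\psi_\omega$ be its pure state, and put
\[
\rho(a)=\int\psi_\omega(a)\,d\omega.
\]
Since $\psi_\omega(\tau a)=\psi_{\theta\omega}(a)$, this source is stationary.

Fix local observables $a,b$. Each site has at most one partner in $\cM(\omega)$. So for each $\omega$ and all large $t$, no pair joins the supports of $a$ and $\tau^tb$, and then $\psi_\omega(a\,\tau^tb)=\psi_\omega(a)\psi_{\theta^t\omega}(b)$. By dominated convergence and the mixing of $\theta$, the source is mixing.

{\em The windows at step $k$.} Let $G_k$ be the event that $\ell_k(\omega)$ is a good position and that no site of $[-N_k,2N_k)$ is matched in any $\cM_j$ with $j>k$. Then
\[
\Pr(G_k^c)\le2^{-k}+\delta_k+\frac3k+3N_k\sum_{j>k}\delta_j\le\frac5{2^k}+\frac3k.
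\]
Put $Z=(\ell_k,W_k)$ on $G_k$, and $Z=*$ otherwise. By (\ref{eq:choice}), $H(Z)\le1+T_k/k$.

On $G_k$, every pair of $\cM$ that meets $[0,N_k)$ comes from a layer $j\le k$, and so lies in $[-N_k,2N_k)$. On this interval $Z$ determines all layers $j\le k$, and the higher layers are absent. Hence $Z$ determines these pairs. No pair of $\cM_k$ that meets $[0,N_k)$ is discarded. The pairs kept from lower layers are disjoint and have length at most $N_{k-1}$, so they add at most $2N_{k-1}\le2T_k/k$ to the cut of any window. By Lemma~\ref{lem:pattern}, on $G_k$ the cuts of $[0,n_k)$ and $[0,N_k)$ are within $3T_k/k$ of $T_kx(\ell_k)$ and $T_ky(\ell_k)$.

Now write $\rho^{(n_k)}$ as the mixture of its conditional averages given $Z$, and apply Lemma~\ref{lem:mixture}. For $Z\ne*$, the variable $K'$ equals the cut. Also
\[
\EE|K_{n_k}-K'|\le2+T_k/k=o(T_k).
\]
Since $\ell_k$ is uniform on the tower and $\Pr(G_k)\to1$, the distance from the law of $K_{n_k}/T_k$ to $\mu_{\Lambda_k}$ tends to $0$. The same argument applies to $\rho^{(N_k)}$.
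\endproof

We can now prove the main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Every limit pair is triangular.
\item For every sublinear $g$ there is a single mixing stationary qubit source $\rho_g$, of entropy rate zero, that has every triangular pair as a limit pair. The lengths and scales can be chosen with $T_k\le n_k<N_k$ and $T_k/g(N_k)\to\infty$.
\end{enumerate}
\end{theorem}
\proof For the first part, apply Lemma~\ref{lem:coupling} to the $k$-th source and the regions (\ref{eq:regions}), with $R=\lceil T_k^2\rceil$ and $t=\sqrt{T_k}$. The four variables divided by $T_k$ form a tight sequence, so all four are below $R$ with probability tending to $1$. Also $R^42^{-t}\to0$ and $(6t+2)/T_k\to0$. Take a weak limit of the joint law along a subsequence. Since $\Delta$ is continuous and homogeneous, the limit is a coupling with $\Delta\le0$ almost surely.

For the second part, apply Lemma~\ref{lem:source} to a sequence in which each of the countably many lists occurs infinitely often. Rational points are dense in $\cC$, so the uniform measures on lists are weakly dense among the probability measures on $\cC$. Hence every triangular pair is the limit of $(\mu_{\Lambda_k},\nu_{\Lambda_k})$ along some subsequence, and it is a limit pair along that subsequence. Taking the pair $(\delta_0,\delta_0)$ and using $T_k\le N_k$, Theorem~\ref{thm:aep} shows that the entropy rate is zero.
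\endproof

The scales in the second part cannot be made linear. If $T_k\ge cN_k$ for a fixed ergodic source and some $c>0$, then $\nu$ is a point mass by Theorem~\ref{thm:aep}.

Both inequalities in (\ref{eq:triangle}) matter. For example, let $\mu=\delta_1$ and $\nu=\frac12(\delta_0+\delta_y)$. The right inequality excludes $Y_1=Y_2=0$, so exactly one $Y_i$ vanishes almost surely. The right inequality then gives $y\ge2$, and the left gives $y\le2$. The example in the introduction is thus the only one of this shape.

\subsection{Consequences for Smooth Entropy}
We first determine what remains of Lemma~\ref{lem:classical} for quantum sources.

\begin{theorem}\label{thm:constants}
Let $\alpha,\beta\in[0,\infty]\setminus\{1\}$ and $\epsilon,\epsilon'\in(0,1)$. Let $u$ and $v$ be the levels of $(\alpha,\epsilon)$ and $(\beta,\epsilon')$. Consider the inequality
\begin{equation}\label{eq:kappa}
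S_\alpha^\epsilon(\rho^{(n)})\le\kappa\,S_\beta^{\epsilon'}(\rho^{(N)})+C\log(2N)
\end{equation}
for all stationary sources of site dimension $d\ge2$ and all $n\le N$, where $C$ may depend on $d,\alpha,\beta,\epsilon,\epsilon'$. The least $\kappa$ for which it holds is
\[
\kappa=\begin{cases}
1,&u>v+\frac12,\\
2,&2v<u<v+\frac12,
\end{cases}
\]
and no finite $\kappa$ works if $u<2v$. These lower bounds on $\kappa$ remain valid for mixing qubit sources, and with any sublinear $g(N)$ in place of $\log(2N)$.
\end{theorem}
\proof For the upper bounds, fix a small $\delta>0$. Take
\[
R=\lceil N\log d+\log(8/\delta)\rceil,\qquad t=\log(80R^4/\delta)
\]
in Lemma~\ref{lem:coupling}, with the regions (\ref{eq:regions}). Each of the four variables is at least $R$ with probability at most $d^N2^{-R}\le\delta/8$. So, with probability at least $1-\delta$,
\[
X_1+X_2\le Y_1+Y_2+w,\qquad w=6t+2=O(\log(2N)).
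\]
Let $y=q_{\rho^{(N)}}(v+\delta)$. Outside an event of probability at most $\gamma=2v+3\delta$, we have $X_1+X_2\le2y+w$. In that case $X_1\le2y+w$, and at most one $X_i$ exceeds $y+w/2$. Therefore
\begin{align*}
\Pr(K_n>2y+w)&\le\gamma,\\
\Pr(K_n>y+w/2)&\le(1+\gamma)/2.
\end{align*}
For small enough $\delta$, this gives $q_{\rho^{(n)}}(u-\delta)\le2y+w$ if $u>2v$, and $q_{\rho^{(n)}}(u-\delta)\le y+w/2$ if $u>v+\frac12$. Now (\ref{eq:kappa}) follows from Lemma~\ref{lem:quantile}.

For the lower bounds we use the source $\rho_g$. Suppose that the upper quantile functions of a triangular pair $(\mu,\nu)$ are constant near $u$ and $v$, with values $x$ and $y$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:quantile},
\begin{equation}\label{eq:limits}
\frac{S_\alpha^\epsilon(\rho_g^{(n_k)})}{T_k}\to x,\quad
\frac{S_\beta^{\epsilon'}(\rho_g^{(N_k)})}{T_k}\to y,\quad
\frac{g(N_k)}{T_k}\to0.
\end{equation}
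So $x\le\kappa y$ is necessary. We give three triangular pairs. Each is described by a random point of $\cC$, after which we exchange the indices $1$ and $2$ with probability $1/2$.

If $u<2v$, choose $p$ with $u<p<\min\{1,2v\}$. Take $(1,1,0,2)$ with probability $p$, and $(0,0,0,0)$ otherwise. Then
\[
\mu=(1-p)\delta_0+p\delta_1,\qquad\nu=(1-\tfrac p2)\delta_0+\tfrac p2\delta_2,
\]
and $(x,y)=(1,0)$.

If $u<v+\frac12$, choose $p\in(0,1)$ with $2u-1<p<2v$. Take $(2,2,1,3)$ with probability $p$, and $(0,2,1,1)$ otherwise. Then
\[
\mu=\tfrac{1-p}2\delta_0+\tfrac{1+p}2\delta_2,\qquad\nu=(1-\tfrac p2)\delta_1+\tfrac p2\delta_3,
\]
and $(x,y)=(2,1)$.

Finally, the point $(1,1,1,1)$ gives $(x,y)=(1,1)$ for all $u$ and $v$.
\endproof

For classical sources, $\kappa=1$ works as soon as $u>v$, by Lemma~\ref{lem:quantile} and stochastic domination. For quantum sources, equal levels always fall in the range where no constant works. This answers the question from the introduction.

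\begin{theorem}\label{thm:noclassical}
Let $g$ be sublinear. For every classical source $\PP$ on any finite alphabet, every $\alpha\in[0,\infty]\setminus\{1\}$ and every $\epsilon\in(0,1)$,
\[
\limsup_{n\to\infty}\frac{|S_\alpha^\epsilon(\rho_g^{(n)})-H_\alpha^\epsilon(\PP^n)|}{g(n)}=\infty.
\]
\end{theorem}
\proof Take $(\beta,\epsilon')=(\alpha,\epsilon)$, so that $u=v<2v$. Then (\ref{eq:limits}) holds with $(x,y)=(1,0)$. The quantum smooth entropy thus falls by $(1+o(1))T_k$ from length $n_k$ to length $N_k$. The classical one does not fall, by Lemma~\ref{lem:classical}. At one of the two lengths they therefore differ by at least $(\frac12-o(1))T_k$. Since $n_k\to\infty$ and $g(n_k)\le g(N_k)=o(T_k)$, the claim follows.
\endproof

In particular, the spectra of $\rho_g^{(1)},\rho_g^{(2)},\ldots$ are not the block probabilities of any classical source, however the eigenvalues are labelled.

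\section{Notions of $\epsilon$-Closeness and Remaining Cases}
Smooth entropy can also be defined with normalized states and the trace distance. The two definitions differ by a constant that depends only on $\alpha$ and $\epsilon$ \cite[Section~IV]{STTV07}. Such a constant is absorbed by the error terms in Theorems~\ref{thm:constants} and~\ref{thm:noclassical}, so both theorems hold for either notion. Theorem~\ref{thm:main} involves no smoothing.

Theorem~\ref{thm:constants} does not determine the best constant on the two boundaries $u=2v$ and $u=v+\frac12$. We also do not know whether the logarithmic term in (\ref{eq:kappa}) can be replaced by a constant. The source $\rho_g$ has entropy rate zero, and we make no claim that Theorem~\ref{thm:noclassical} has an analogue at positive rate. Finally, Theorem~\ref{thm:main} concerns two block lengths. For three or more lengths one would have to couple many overlapping windows at once, whereas Step~3 of Lemma~\ref{lem:coupling} handles only two.

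\end{document}
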